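# An Outer Approximation Algorithm Guaranteeing Essential Cuts and a Competitive Number of Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a continuous quasi-concave function over a convex body in $R^n$, starting from a polytope that contains the body in its interior. Given a modulus of continuity of the objective function, we construct a deterministic outer approximation algorithm with three properties: (1) it returns a feasible solution with certified error less than $\varepsilon$; (2) none of its cuts ever becomes redundant; (3) it makes at most $4\ell(\ell+2)$ times the least number of cuts that can certify any prescribed accuracy $\varepsilon_0<\varepsilon$. For Lipschitz objectives, $\ell$ is of order $n$ times the logarithm of $1/(\varepsilon-\varepsilon_0)$ and of the scale parameters. For $n\ge15$, a factor of order $\ell^2/\log\ell$ is unavoidable for deterministic cutting rules that learn about the objective outside the feasible set only from the solutions of the relaxed problems.

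**Key words:** Concave programming problem, Cutting plane method, Global optimization, Online set cover, Outer approximation method

## 1. Introduction

An outer approximation method minimizes the objective function over a polytope containing the feasible set, cuts off the minimizer, and repeats. The idea comes from convex programming (see Kelley [13]; Veinott [19]) and was carried over to concave programming by Hoffman [11] and Thieu et al. [18]. Every cut makes the next relaxed problem larger, so one wants few cuts. Yamada and Tanaka [20] gave an algorithm, for differentiable constraints, that returns a feasible solution, certifies its error, and never generates a cut that later becomes redundant. (See Conforti and Wolsey [5] for facet-defining cuts in the polyhedral case.) However, their algorithm can make on the order of $\varepsilon^{-(n-2)/2}$ cuts on a problem for which one cut suffices.

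The purpose of this paper is to keep these three guarantees and to control the number of cuts on every individual problem. We assume that a modulus of continuity of the objective is known and that the initial polytope contains the feasible set in its interior. No differentiability is needed. Let $N$ be the least number of cuts that can certify an accuracy $\varepsilon_0<\varepsilon$. Our algorithm reaches accuracy $\varepsilon$ with $O(\ell^2N)$ cuts, where $\ell$ is of order $n\log(1/(\varepsilon-\varepsilon_0))$ for Lipschitz data of fixed scale. For $n\geq15$ we show that this factor is optimal, up to $\log\ell$, among deterministic rules that see the objective outside the feasible set only through the solutions of the relaxed problems.

The usual complexity bounds for such methods are worst-case powers of $1/\varepsilon$; see Kamenev [12] for polyhedral approximation and Pirani [17] for d.c. programming. A comparison with the optimum of each instance was made for planar curves by Daskalakis et al. [7]. When two nested polytopes are both given in advance, a polytope between them with nearly the fewest facets can be found by the methods of Clarkson [4], Brönnimann and Goodrich [3] and Elbassioni [9]. Here the outer set is an unknown level set of the objective, and cuts are irrevocable. Our rule is therefore a continuous version of the online set cover algorithm of Alon et al. [1], to whom its two-level weighting is due. Sharper online covering bounds are known for special geometric families, such as half spaces in $R^3$ (Bhore et al. [2]). We know of no earlier bound of the present kind for concave programming, and of no earlier nearly quadratic lower bound for it.

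Section 2 states the problem and the general scheme. Section 3 shows the drawback that remains in [20]. Section 4 constructs and analyzes the new algorithm, and Section 5 proves the lower bound.

We use the following notation. The dimension satisfies $n\ge2$, $B$ is the closed Euclidean unit ball, and vol is Lebesgue measure. We write $\log$ for the binary logarithm and $\ln$ for the natural one, and $\min f(S)$ for the minimum of $f$ over $S$. An inequality is *valid* if it holds on the feasible set $D$. We put
$$\sigma(u)=\max_{x\in D}\langle u,x\rangle,\qquad K=\{a\in R^n:\sigma(a)\le1\}.$$

## 2. Outer approximation for the quasi-concave programming problem

We consider the problem
$$(P)\qquad\text{Minimize } f(x)\quad\text{subject to } x\in D,$$
where $f:R^n\to R$ is continuous and quasi-concave and $D$ is a compact convex set with nonempty interior. Its optimal value is $f^*$. A polytope $S_1$ containing $D$ in its interior is given. After a translation and a scaling,
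$$B\subset D\subset S_1\subset RB$$
for some $R>1$. Then $R^{-1}B\subset K\subset B$. Every nontrivial valid inequality can be written as $\langle a,x\rangle\le1$ with $a\in K$.

**ALGORITHM OAM** (tolerance $\varepsilon>0$)

**Step $k$** ($k=1,2,\dots$).

(i) Find a vertex $v^k$ of $S_k$ minimizing $f$ over $S_k$, and put $\beta_k=f(v^k)$.

(ii) Choose a nonempty finite set $Y_k\subset D$. Let $\hat y$ minimize $f$ over $Y_1\cup\dots\cup Y_k$. If $f(\hat y)-\beta_k<\varepsilon$, stop and return $\hat y$.

(iii) Choose an affine function $h_k$ with $h_k(v^k)>0$ and $h_k\le0$ on $D$. Put $S_{k+1}=S_k\cap\{x:h_k(x)\le0\}$.

Since $\beta_k\le f^*\le f(\hat y)$, a returned point is feasible and has error less than $\varepsilon$. A cut is *essential* for $S_k$ if deleting it from the description of $S_k$ enlarges $S_k$.

In [20], $Y_k$ consists of the boundary point $y^k$ of $D$ on the segment from $v^k$ to a fixed interior point. The cut supports $D$ at $y^k$, and its normal is an extreme direction of the normal cone there.

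**THEOREM 2.1.** (See [20, Section 4].) *Let $D$ be defined by finitely many differentiable convex inequalities satisfying the Slater condition. With the above choices, OAM stops after finitely many steps, and each cut is essential for all later polytopes.*

We measure the number of cuts against the following quantity. For $t\ge0$, let $N(t)$ be the least number of valid inequalities whose addition to $S_1$ gives a polytope $S$ with
$$\min f(S)\ge f^*-t.$$
By compactness, $N(t)$ is finite for $t>0$. Every terminating run of OAM makes at least $N(\varepsilon)$ cuts, even if the cuts are chosen with full knowledge of the problem.

## 3. The remaining drawback

Essential cuts may contribute nothing to the lower bound $\beta_k$.

**EXAMPLE 3.1.** Let $n\ge3$ and $0<\varepsilon<1/2$. Write $x=(\xi,t)\in R^{n-1}\times R$, and put
$$D=\{\|\xi\|^2\le1,\ -1\le t\le1\},\qquad S_1=[-2,2]^{n-1}\times[-2,1+2\varepsilon],$$
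$$f(\xi,t)=-t-\frac{\varepsilon}{4\sqrt n}\|\xi\|.$$
The single cut $t\le1$ shows that $N(\varepsilon/2)\le 1$.

Run the algorithm of Theorem 2.1 with the origin as interior point. Suppose that $S_k=G\times[-2,1+2\varepsilon]$, as is true for $k=1$. Then $v^k=(\xi,1+2\varepsilon)$, where $\xi$ has the largest norm in $G$. Hence $\beta_k\le f^*-2\varepsilon$, and the algorithm does not stop. If $\|\xi\|>1+2\varepsilon$, then $y^k$ lies on the lateral surface of $D$ with $0<t<1$. The cut does not involve $t$, so $S_{k+1}$ has the same product form.

The run therefore continues until $G$ lies in the ball of radius $1+2\varepsilon$. At that time, for each unit vector $u\in R^{n-1}$, the point $(1+3\varepsilon)u$ violates a facet inequality $\langle a,\xi\rangle\le b$ of $G$ with $\|a\|=1\le b$. This gives $\|a-u\|^2<6\varepsilon$. So the facet normals form a $\sqrt{6\varepsilon}$-net of the unit sphere of $R^{n-1}$. For fixed $n$ and $\varepsilon\to0$, the algorithm makes $\Omega(\varepsilon^{-(n-2)/2})$ cuts, all of them essential.

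## 4. Improvement of the algorithm

Fix $0<\varepsilon_0<\varepsilon$ and put $\zeta=(\varepsilon-\varepsilon_0)/3$. We assume that a number $\delta\in(0,1]$ is given such that
$$D+\delta B\subset\operatorname{int}S_1, \tag{1}$$
$$|f(x)-f(x')|\le\zeta\quad\text{for all }x,x'\in S_1\text{ with }\|x-x'\|\le4R\delta. \tag{2}$$
Every sufficiently small $\delta$ has these properties. Put
$$\ell=\lceil n\log(2R^2/\delta)\rceil .$$
For instance, if $D+B\subset S_1$ and $f$ is $\Lambda$-Lipschitz on $S_1$, we can take $\delta=\min\{1/2,\zeta/(4\Lambda R)\}$. Then
$$\ell=O\Big(n\log\Big(2R+\frac{\Lambda R}{\varepsilon-\varepsilon_0}\Big)\Big).$$

### 4.1. KEEPING EVERY CUT ESSENTIAL

All our cuts will be tangent to the smooth body $D+\delta B$:
$$h_k(x)=\langle u^k,x\rangle-\sigma(u^k)-\delta,\qquad\|u^k\|=1. \tag{3}$$
This leaves us free to choose the normals $u^k$.

**LEMMA 4.1.** *If all cuts of OAM have the form (3), then $D+\delta B\subset S_k$ for all $k$, and $h_j\le0$ is essential for $S_k$ whenever $j<k$.*

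*Proof.* The inclusion follows from (1) and (3). The normals are distinct, because $v^j$ satisfies the earlier cuts and violates the $j$th. Choose $y\in D$ with $\langle u^j,y\rangle=\sigma(u^j)$, and put $z=y+\delta u^j$. Then $z\in\operatorname{int}S_1$, $h_j(z)=0$, and
$$h_i(z)\le\delta(\langle u^i,u^j\rangle-1)<0\qquad(i\ne j).$$
For small $t>0$, the point $z+tu^j$ violates the $j$th cut and no other constraint of $S_k$. □

### 4.2. FINDING A FEASIBLE SOLUTION

If $f$ is concave, we choose $Y_k$ as follows. Write the facet inequalities of $S_1$ and the cuts as $s_i(x)\ge0$, where each $s_i$ is affine with a gradient of norm one. By Lemma 4.1, $\delta\le s_i\le2R$ on $D$. Put $\theta=\zeta/\varepsilon$, and let $J$ be the least integer with $\delta(1+\theta)^J\ge2R$. The hyperplanes
$$s_i(x)=\delta(1+\theta)^j,\qquad 0\le j\le J,$$
divide $R^n$ into closed full-dimensional cells. Let $Y_k$ contain one point of $D$ from each cell that meets $D$. Such partitions by slack, and the reflection used below, are familiar from integer programming (see Cook et al. [6]).

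If $f$ is not known to be concave, let $Y_k$ be a fixed finite subset of $D$ that has a point within distance $4R\delta$ of every point of $D$.

**LEMMA 4.2.** *If $f^*-\beta_k\le\varepsilon$, then $\min f(Y_k)\le f^*+\zeta$.*

*Proof.* For the second choice of $Y_k$ this follows from (2). For the first, let $x^*$ solve $(P)$, and let $y\in Y_k$ be the point chosen in a cell containing $x^*$. Then $s_i(y)\le(1+\theta)s_i(x^*)$ for all $i$. Hence $z=x^*+(x^*-y)/\theta$ satisfies $s_i(z)\ge0$ for all $i$, that is, $z\in S_k$. Since $x^*=(y+\theta z)/(1+\theta)$, concavity gives
$$(1+\theta)f^*\ge f(y)+\theta\beta_k.$$
Thus $f(y)\le f^*+\theta(f^*-\beta_k)\le f^*+\zeta$. □

For the analysis only, put $N=N(\varepsilon_0)$ and fix $q^1,\dots,q^N\in K$ such that
$$S^*=\{x\in S_1:\langle q^i,x\rangle\le1,\ i=1,\dots,N\}$$
satisfies $\min f(S^*)\ge f^*-\varepsilon_0$.

**LEMMA 4.3.** *If the algorithm does not stop at step $k$, then $\langle q^i,v^k\rangle>1+4\delta$ for some $i$.*

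*Proof.* Otherwise $v^k/(1+4\delta)$ belongs to $S^*$. This point is within $4R\delta$ of $v^k$, so (2) gives $f^*-\beta_k\le\varepsilon_0+\zeta$. By Lemma 4.2, $f(\hat y)-\beta_k\le\varepsilon_0+2\zeta<\varepsilon$, and the algorithm stops. □

### 4.3. CHOOSING THE NORMAL VECTORS

The rule keeps three objects from one step to the next: a finite pool $A\subset K$, a measure $w$ on $K$, and a function $p\ge0$ on $X=2S_1$. The measure is large on inequalities that have often been violated. The function is large at points that violate heavy inequalities but violate no inequality of the pool by a margin.

Initially $A=\emptyset$, $p\equiv1$ and $j=0$, and $w$ is Lebesgue measure on $K$ divided by $\operatorname{vol}B$. We denote this initial measure by $w_0$.

**PROCEDURE CUT** (input $v=v^k$)

Put $H=\{a\in K:\langle a,v\rangle>1+3\delta\}$. As long as no $a\in A$ satisfies $\langle a,v\rangle>1+\delta$, perform a *round*, consisting of (a) and (b).

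(a) Increase $j$ by one, and let $\nu_j$ be the restriction of $w$ to $H$. Choose a finitely supported probability measure $\pi_j$ on $K$ such that
$$4\pi_j(G)\ge\nu_j(G)-\frac1{j(j+1)}\quad\text{for every open half space }G. \tag{4}$$
Replace $w$ by $w+\nu_j$.

(b) Put $c_j(x)=\pi_j(\{a:\langle a,x\rangle>1+2\delta\})$. Do the following $4\ell$ times. For $a$ in the support of $\pi_j$, define
$$p_a(x)=\begin{cases}p(x)(1+c_j(x))&\text{if }\langle a,x\rangle\le1+2\delta,\\0&\text{otherwise.}\end{cases}$$
Choose such an $a$ minimizing $\int_Xp_a$, add it to $A$, and replace $p$ by $p_a$.

When the loop ends, take the oldest $a\in A$ with $\langle a,v\rangle>1+\delta$, and return the cut (3) with $u^k=a/\|a\|$.

Since $\sigma(a)\le1$ and $\|a\|\le1$, the returned cut satisfies
$$\|a\|\,h_k(x)\ge\langle a,x\rangle-1-\delta\quad\text{for all }x. \tag{5}$$
In particular $h_k(v^k)>0$, as OAM requires. The next two lemmas provide $\pi_j$. Below, a *program over $D$* means maximizing a linear function over the intersection of $D$ with a polyhedron, or finding that this intersection is empty. Arithmetic is exact and includes square roots.

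**LEMMA 4.4.** *Let $Z$ be the intersection of $K$ with a polyhedron, let $0<\tau<1$ and $\chi>0$. There is a finitely supported measure on $Z$ that differs from Lebesgue measure on $Z$ by at most $\tau\operatorname{vol}Z+\chi$ on every convex set. For fixed $n$, it can be computed with a number of arithmetic operations and programs over $D$ that is polynomial in $1/\tau$, $\log(2+1/\chi)$ and the number of inequalities of the polyhedron.*

*Proof.* Constants in this proof depend only on $n$. One program over $D$ decides whether $a\in K$. If $a\notin K$, the maximizer $y$ gives the separating inequality $\langle\cdot,y\rangle\le1$. So we can separate points from $Z$.

Keep an ellipsoid $E\supset Z$, starting with $B$. In affine coordinates in which $E$ is the unit ball, test the $2n$ points at distance $1/(2n)$ from the center on the coordinate axes. If one is outside $Z$, then $Z\subset\{x\in E:\langle g,x\rangle\le1/(2n)\}$ for a known unit vector $g$. The shallow-cut formula [10, Section 3.3] encloses this set in an ellipsoid whose volume is smaller by a constant factor, and we replace $E$ by it.

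After $O(\log(2+1/\chi))$ replacements, either $\operatorname{vol}E\le\chi$ or all $2n$ points lie in $Z$. In the first case the zero measure will do. In the second, the volume of $Z$ in the current coordinates is at least a positive constant. Place mass $t^n$ at each point of $Z$ in the cubic grid of mesh $t\le1$. On a convex subset of the unit ball, the error is at most the volume of the grid cubes meeting its boundary, which is $O(t)$. Take $t$ to be a small constant times $\tau$, and return to the original coordinates. □

**LEMMA 4.5.** *At the beginning of every round, $w(H)\le3$, and a measure $\pi_j$ satisfying (4) exists.*

*Proof.* We use induction on $j$. In (b), the mean of $p_a(x)$ over $a$ with respect to $\pi_j$ is
$$p(x)(1+c_j(x))(1-c_j(x))\le p(x).$$
So $\int_Xp$ never increases, and $\int_Xp\le\operatorname{vol}X$ at all times.

Consider the beginning of round $j$, with input $v$, and put $U=v+(\delta/R)S_1$. Then $U\subset X$ and
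$$\operatorname{vol}U=(\delta/2R)^n\operatorname{vol}X\ge2^{-\ell}\operatorname{vol}X.$$
Let $x\in U$, so that $\|x-v\|\le\delta$. Every $a\in A$ satisfies $\langle a,v\rangle\le1+\delta$, hence $\langle a,x\rangle\le1+2\delta$. Thus $p(x)$ has never been set to zero. Every $a\in H$ satisfies $\langle a,x\rangle>1+2\delta$, hence $c_i(x)\ge\pi_i(H)$ for $i<j$. Using $1+c\ge2^c$ on $[0,1]$, we obtain
$$p(x)=\prod_{i<j}(1+c_i(x))^{4\ell}\ge2^{\,4\ell\sum_{i<j}\pi_i(H)}.$$
Integration over $U$ gives $4\sum_{i<j}\pi_i(H)\le1$. By (4) for the earlier rounds,
$$w(H)=w_0(H)+\sum_{i<j}\nu_i(H)\le1+4\sum_{i<j}\pi_i(H)+\sum_{i<j}\frac1{i(i+1)}\le3.$$

Thus $\nu_j$ has mass at most 3. The $j$ hyperplanes that define the sets $H$ of rounds $1,\dots,j$ divide $K$ into at most $2^j$ convex cells. On each cell, $\nu_j$ has a constant density, at most $2^j$, with respect to $w_0$. Apply Lemma 4.4 to the closure of each cell with
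$$\tau=\frac1{6j(j+1)},\qquad\chi=\frac{4^{-j}\operatorname{vol}B}{2j(j+1)}.$$
Add the resulting measures, weighted by the Lebesgue densities of $\nu_j$. The sum differs from $\nu_j$ by at most $1/(j(j+1))$ on every convex set, so its mass is less than 4. Divide it by 4 and put the missing mass at the origin. This gives $\pi_j$. □

### 4.4. THE COMBINED ALGORITHM

From now on, CUT uses the measure $\pi_j$ constructed in Lemma 4.5, and ties are broken in a fixed way.

**THEOREM 4.1.** *Let $f$ be continuous and quasi-concave, let $B\subset D\subset S_1\subset RB$ and $0<\varepsilon_0<\varepsilon$, and let $\delta$ satisfy (1) and (2). Then OAM, with the sets $Y_k$ of Section 4.2 and the procedure CUT, has the following properties:*

*(i) it stops and returns $\hat y\in D$ with $f(\hat y)-f^*\le f(\hat y)-\beta_k<\varepsilon$;*

*(ii) every cut is essential for all later polytopes;*

*(iii) the number of cuts is at most $4\ell(\ell+2)N(\varepsilon_0)$.*

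*Proof.* Put $\rho=\delta/(2R)$ and $Q_i=(1-\rho)q^i+\rho K\subset K$. Since $K\supset R^{-1}B$,
$$w_0(Q_i)\ge(\rho/R)^n\ge2^{-\ell}.$$
Consider a round with input $v$. By Lemma 4.3 there is an index $i$ with $\langle q^i,v\rangle>1+4\delta$. Charge the round to one such $i$. For $a\in Q_i$ we have $\|a-q^i\|\le2\rho$, so
$$\langle a,v\rangle>1+4\delta-2\rho R=1+3\delta.$$
Hence $Q_i\subset H$, and the round doubles $w(Q_i)$.

If $r$ earlier rounds were charged to $i$, Lemma 4.5 gives
$$2^{r-\ell}\le w(Q_i)\le w(H)\le3,$$
so $r\le\ell+1$. The whole run therefore contains at most $(\ell+2)N$ rounds. In particular, every call of CUT ends, and $|A|\le4\ell(\ell+2)N$ at all times.

If $a\in A$ produces the cut at step $k$, then by (5) all later vertices satisfy $\langle a,v\rangle\le1+\delta$. So no element of $A$ produces two cuts. This proves (iii) and termination. Assertion (i) follows from the stopping test, and (ii) is Lemma 4.1. □

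In Example 3.1, with $\varepsilon_0=\varepsilon/2$, the new algorithm makes $O(n^2\log^2(n/\varepsilon))$ cuts. For concave objectives in fixed dimension we can also bound the remaining work.

**THEOREM 4.2.** *In Theorem 4.1, let $f$ be concave and let $n$ be fixed. Then the total number of arithmetic operations, evaluations of $f$ and programs over $D$ is polynomial in $N(\varepsilon_0)$, $\ell$, $\varepsilon/(\varepsilon-\varepsilon_0)$ and the number of facets of $S_1$.*

*Proof.* The numbers of steps and rounds are polynomial by the preceding proof. In fixed dimension, an arrangement of $s$ hyperplanes has $O(s^n)$ faces, which can be listed in polynomial time [8]. The volume of a bounded cell can then be computed by triangulation.

Consequently, the vertices of $S_k$ can be listed in polynomial time. So can the cells defining $Y_k$, because $J=O(\ell/\theta)$, and each of these cells needs one program over $D$. Lemma 4.5 applies Lemma 4.4 to $O(j^n)$ cells, with $1/\tau$ and $\log(2+1/\chi)$ polynomial in $j$. Hence $\pi_j$ is computed in polynomial time and has a support of polynomial size.

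Finally, each $p_a$ is constant on the open cells of the arrangement of the hyperplanes $\langle a',x\rangle=1+2\delta$, where $a'\ne0$ runs through the supports of $\pi_1,\dots,\pi_j$. Its integral is a weighted sum of polynomially many volumes of polytopes. □

## 5. Limit of the improvement

We call a deterministic rule for choosing $h_k$ *blind* if it uses only the following information: $D$, $S_1$, the tolerances, a Lipschitz constant of $f$, the restriction of $f$ to $D$, and the pairs $(v^j,\beta_j)$ for $j\le k$. Its computing time is unrestricted. The rules of [13], [19] and [20] are blind, and so is CUT when $\delta$ is obtained from the Lipschitz constant. In this section, ties in step (i) of OAM are broken lexicographically.

**THEOREM 5.1.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge15$, and let $r$ be an even integer with $2^r\ge n$. Then there are a polytope $D$, a cube $S_1$ and numbers $R,\Lambda\in[2^r,2^{Cr}]$, with $B\subset D$ and $D+B\subset S_1\subset RB$, such that the following holds. For every blind rule there is a concave $\Lambda$-Lipschitz function $f$, with $1\le N(0)<\infty$, on which OAM with $\varepsilon=1$ makes at least*
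$$c\,\frac{(nr)^2}{\log(nr)}\,N(0)$$
*cuts, however the sets $Y_k$ are chosen.*

For these problems, Theorem 4.1 applies with $\varepsilon_0=1/2$ and $\delta=1/(24R\Lambda)$, which gives $\ell=\Theta(nr)$. Since $N(\varepsilon_0)\le N(0)$, no blind rule can improve the factor in Theorem 4.1(iii) beyond order $\ell^2/\log\ell$.

The proof combines two known devices. One is the Pach–Tardos lower bound for $\varepsilon$-nets [16], of which Lemma 5.1 is a variant. The other is the descent along a binary tree used in lower bounds for online set cover (Korman [14]; see also Levin [15]). We have to realize both by half spaces with $O(r)$ digits per coefficient, to handle arbitrary valid cuts, and to make one concave function produce the whole run.

### 5.1. A COVERING SYSTEM

Put $m=\lfloor(n-1)/14\rfloor$ and $L=mr$. Then $L$ is even, $L\ge4$, and $nr/28\le L\le nr$.

An *arc of direction $b$* is an ordered pair $(\mu,\mu')$ of words in $\{0,1\}^L$ that differ exactly in position $b$. There are $L2^L$ arcs. The *walk* from $\alpha$ to $\gamma$ changes the letters in which these two words differ, from left to right. It uses the arc $(\mu,\mu')$ of direction $b$ if and only if
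$$\alpha_{\ge b}=\mu_{\ge b}\quad\text{and}\quad\gamma_{\le b}=\mu'_{\le b}, \tag{6}$$
where the subscripts select positions.

**LEMMA 5.1.** *Given at most $L2^{L-2}$ arcs, there are $2^{L-2}$ walks that avoid them, have no arc in common, and have at least $L/4$ arcs each.*

*Proof.* Call an edge of the cube $\{0,1\}^L$ blocked if one of its two arcs is given. At most half of the $L2^{L-1}$ edges are blocked. Start one walker at each vertex. At time $b=1,\dots,L$, each walker crosses its edge of direction $b$ unless that edge is blocked. Each move permutes the walkers, so every arc of an unblocked edge is used by exactly one walk. The mean length of the $2^L$ walks is thus at least $L/2$, and no length exceeds $L$. Hence at least a third of them have length at least $L/4$. □

A *target* is a triple $z=(\tau,\alpha,\gamma)$, where $\alpha,\gamma\in\{0,1\}^L$ and $\tau$ is a binary word of length at most $L$. A *label* is a triple $e=(\lambda,\mu,\mu')$, where $\lambda\in\{0,1\}^L$ and $(\mu,\mu')$ is an arc. We say that $e$ *covers* $z$ if $\tau$ is a prefix of $\lambda$ and the walk from $\alpha$ to $\gamma$ uses $(\mu,\mu')$.

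### 5.2. THE FEASIBLE SET

For a binary word $s$ of length $j\le r$, put $[s]=\sum_{i\le j}s_i10^{r-i}$. Put $\kappa(s)=10^{2j}$ if $j\ge1$, and $\kappa(s)=0$ if $j=0$. For a word $y$ of length $r$, define
$$d(s,y)=10^{-2r}\kappa(s)([y]-[s])^2.$$
If $s$ is a prefix of $y$, then $d(s,y)\le1/81$, and $d(s,y)=0$ when $j\in\{0,r\}$. Otherwise, the first differing digit gives $d(s,y)\ge(8/9)^2>3/4$.

For $s$ of length at most $L$ and $y$ of length $L$, split both into $m$ blocks of $r$ positions, and let $d(s,y)$ be the sum over the blocks. At most one block of $s$ is neither full nor empty, so the bounds $1/81$ and $3/4$ still hold.

Let a bar denote reversal of a word. For a target $z$ and a label $e$ of direction $b$, consider
$$2-8\big(d(\tau,\lambda)+d(\overline{\mu_{\ge b}},\bar\alpha)+d(\mu'_{\le b},\gamma)\big). \tag{7}$$
Let $\varphi(z)\in R^{7m}$ list, for each block $i$, the seven integers
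$$\kappa(\tau^i),\quad\kappa(\tau^i)[\tau^i],\quad\kappa(\tau^i)[\tau^i]^2,\quad[\bar\alpha^i],\quad[\bar\alpha^i]^2,\quad[\gamma^i],\quad[\gamma^i]^2.$$
Each coordinate of $\varphi$ takes at most $2^{r+1}$ values. Expanding the squares shows that (7) equals $a_e(\varphi(z))$ for an affine function $a_e$. By (6),
$$1\le a_e(\varphi(z))\le2\ \text{ if $e$ covers $z$},\qquad a_e(\varphi(z))\le-4\ \text{ otherwise}. \tag{8}$$
Since $m\le2^r$, all coordinates of $\varphi$ and all coefficients of the functions $a_e$ are bounded in absolute value by some $W$ with $1\le W\le2^{O(r)}$.

Write $x=(\xi,\eta,t,x')\in R^{7m}\times R^{7m}\times R\times R^{n-14m-1}$. Represent a target by the point
$$x(z)=\big(\varphi(z),(\varphi_j(z)^2)_j,0,0\big).$$
For an integer $i$, put
$$g_{j,i}(x)=(2i+1)\xi_j-i(i+1)-\eta_j.$$
At $x(z)$ this equals $-(\varphi_j(z)-i)(\varphi_j(z)-i-1)\le0$. Let $F$ consist of the function $t$ and the functions $g_{j,i},g_{j,i-1}$, for every $j$ and every value $i$ of $\varphi_j$. Then
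$$|F|\le1+28m2^r\le29\cdot2^L.$$
Let $\psi$ be the maximum of the functions in $F$, and put
$$E_z(x)=t+\sum_j\big(g_{j,\varphi_j(z)}(x)+g_{j,\varphi_j(z)-1}(x)\big).$$
Then $E_z(x(z))=0$, and $E_z(x)\le n\psi(x)$ whenever $E_z(x)\ge0$.

Because $g_{j,i}-g_{j,i-1}=2(\xi_j-i)$, the condition $\psi(x)\le0$ implies $|t|+\|\xi-\varphi(z)\|_1\le-E_z(x)$. If $e$ covers $z$, then (8) gives $a_e(\xi)+t\ge1+WE_z(x)$ at such points. Therefore
$$\psi(x)\le0,\quad a_e(\xi)+t\le0,\quad e\text{ covers }z\quad\Longrightarrow\quad E_z(x)\le-1/W. \tag{9}$$

Let $x^\circ$ be the point with $\xi=0$, $x'=0$, all $\eta_j=3nW$ and $t=-3nW$. The ball $x^\circ+B$ satisfies $\psi\le0$ and all the inequalities $a_e(\xi)+t\le0$. Choose a cube $C_0$ centered at $x^\circ$, of side $2^{O(r)}$, containing this ball and all points $x(z)$. Define
$$D=\{x\in C_0:\ \psi(x)\le0,\ \ a_e(\xi)+t\le0\text{ for all labels }e\}.$$
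Let $S_1$ be the concentric cube whose half side is larger by one. After moving $x^\circ$ to the origin, the inclusions of Theorem 5.1 hold with $R=2^{O(r)}$. We keep the present coordinates for the proof.

**LEMMA 5.2.** *For every valid affine inequality $h\le0$, there is a single label that covers all targets $z$ with $h(x(z))>0$.*

*Proof.* Call these targets removed, and assume that there is one. By Farkas' lemma, $h$ is bounded above by a nonnegative combination of the affine functions defining $D$. Those from $C_0$ and $F$ are nonpositive at every $x(z)$. So the multipliers of the labels are not all zero, and we normalize them to weights of total one. For each removed $z$, the weighted mean of $a_e(\varphi(z))$ is positive. By (8), the labels covering $z$ have weight greater than $2/3$.

Fix a removed target $z=(\tau,\alpha,\gamma)$ whose word $\tau$ is longest. Order the labels covering $z$ by direction, and take a weighted median $e$, of direction $b$. Among the labels covering $z$, those of direction at most $b$ have weight greater than $1/3$, and so do those of direction at least $b$.

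Let $z'=(\tau',\alpha',\gamma')$ be any removed target. The labels not covering $z'$ have weight less than $1/3$. Hence some label of direction at most $b$ covers both $z$ and $z'$, and so does some label of direction at least $b$. By (6), the first gives $\alpha'_{\ge b}=\alpha_{\ge b}$, and the second gives $\gamma'_{\le b}=\gamma_{\le b}$. Also, $\tau$ and $\tau'$ are prefixes of a common word, so $\tau'$ is a prefix of $\tau$. Thus $e$ covers $z'$. □

### 5.3. THE OBJECTIVE FUNCTION

*Proof of Theorem 5.1.* Fix a blind rule. We simulate $T=L^2/2$ stages, each of $2^{L-2}$ steps, and assign to each cut a label by Lemma 5.2.

*Choice of targets.* We maintain a word $\tau$, initially empty. A cut is *live* if $\tau$ is a prefix of the word $\lambda$ of its label. After every $L/2$ stages, append to $\tau$ a letter that leaves at most half of the live cuts live. Only $L2^{L-3}$ cuts are made between two such extensions. By induction, at most $L2^{L-2}$ cuts are live at any time. At the end, $\tau$ has length $L$.

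At the beginning of stage $i$, apply Lemma 5.1 to the arcs of the live cuts. Together with the current $\tau$, the resulting walks form a set $Z_i$ of $2^{L-2}$ targets. No earlier label covers any of them, so no earlier cut removes any of them. Each new cut removes at most one, because the walks have no arc in common. Hence, at every step of stage $i$, the polytope $S_k$ contains $x(z)$ for some $z\in Z_i$.

*Answers to the rule.* Put $\rho_i=2-i/T\in[1,2)$ and
$$f_i(x)=-\max\Big\{0,\ 6nTW\psi(x),\ \max_{j\le i,\ z\in Z_j}\big(\rho_j+2WE_z(x)\big)\Big\}.$$
These functions are concave. They have a common Lipschitz constant $\Lambda=2^{O(r)}$, independent of the rule. We enlarge $R$ and $\Lambda$ to at least $2^r$ if necessary. Every target in $Z_j$ is covered by some label, so all $f_i$ vanish on $D$ by (9).

During stage $i$, we give the rule the minimizer and the minimum value of $f_i$ over $S_k$. By the choice of targets, this value is at most $-\rho_i$.

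*Consistency.* Let $j>i$ and $z\in Z_j$, and suppose that $\rho_j+2WE_z(x)\ge\rho_i$. Then $2WE_z(x)\ge1/T$, and therefore
$$\rho_j+2WE_z(x)\le(2T+1)\,2WE_z(x)\le6nTW\psi(x).$$
It follows that, for every $i'\ge i$, we have $f_{i'}(x)=f_i(x)$ whenever $f_{i'}(x)\le-\rho_i$. Moreover $f_{i'}\le f_i$ everywhere. So at each step of stage $i$, the functions $f_{i'}$ and $f_i$ have the same minimum and the same minimizers over $S_k$.

The simulation is thus the actual run of the rule on $f=f_T$. In this run $f(\hat y)=f^*=0$ and $\beta_k\le-1$, so the stopping test fails at every simulated step. The rule makes at least
$$T2^{L-2}=L^22^{L-3}$$
cuts. Also $N(0)\ge1$, because $\beta_1<f^*$.

*A short certificate.* There are at most $L^22^{L-3}$ targets in $Z_1\cup\dots\cup Z_T$, and each walk has at least $L/4$ arcs. Select every arc independently with probability $\min\{1,8(\ln L)/L\}$. A given walk is missed with probability at most $L^{-2}$. Add one arc from each missed walk. Taking expectations, we see that some set of at most $2^L(8\ln L+1/8)$ arcs meets all the walks.

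Combine these arcs with the final word $\tau$. The resulting labels cover all targets in $Z_1\cup\dots\cup Z_T$. Add their inequalities and those of $F$ to $S_1$. By (9), $f$ vanishes on the polytope obtained. Hence
$$N(0)\le2^L(8\ln L+30).$$
The number of cuts is therefore at least $N(0)L^2/(64\ln L+240)$. Since $nr/28\le L\le nr$, the theorem follows. □

## 6. Conclusions

We have strengthened the guarantee of Yamada and Tanaka [20]. The new algorithm still returns a feasible solution with a certified error and makes only essential cuts, and it needs no differentiability. In addition, its number of cuts is within a factor $4\ell(\ell+2)$ of the fewest that can certify a slightly smaller tolerance. For $n\ge15$, this factor cannot be improved by more than $O(\log\ell)$ within the class of blind rules.

These gains have a price. The algorithm needs a number $\delta$ satisfying (1) and (2), and a step costs much more than a line search. The total work is bounded polynomially only for concave objectives in fixed dimension. For general quasi-concave objectives the search for a feasible solution is exhaustive, and only the numbers of cuts and relaxed problems are controlled. We have not closed the gap of $\log\ell$, and the lower bound does not cover small dimensions, randomized rules, or rules that use further values of $f$ outside $D$.

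## References

1. Alon, N., Awerbuch, B., Azar, Y., Buchbinder, N. and Naor, J. (2009), The Online Set Cover Problem, *SIAM Journal on Computing* 39, 361–370.
2. Bhore, S., Gupta, A. and Kumar, A. (2026), Improved Online Hitting Set Algorithms for Structured and Geometric Set Systems, arXiv:2603.14293.
3. Brönnimann, H. and Goodrich, M.T. (1995), Almost Optimal Set Covers in Finite VC-Dimension, *Discrete and Computational Geometry* 14, 463–479.
4. Clarkson, K.L. (1993), Algorithms for Polytope Covering and Approximation, *Lecture Notes in Computer Science* 709, 246–252.
5. Conforti, M. and Wolsey, L.A. (2019), "Facet" Separation with One Linear Program, *Mathematical Programming* 178, 361–380.
6. Cook, W., Hartmann, M., Kannan, R. and McDiarmid, C. (1992), On Integer Points in Polyhedra, *Combinatorica* 12, 27–37.
7. Daskalakis, C., Diakonikolas, I. and Yannakakis, M. (2013), How Good Is the Chord Algorithm?, arXiv:1309.7084.
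8. Edelsbrunner, H. (1987), *Algorithms in Combinatorial Geometry*, Springer-Verlag, Berlin.
9. Elbassioni, K. (2016), Finding Small Hitting Sets in Infinite Range Spaces of Bounded VC-Dimension, arXiv:1610.03812.
10. Grötschel, M., Lovász, L. and Schrijver, A. (1988), *Geometric Algorithms and Combinatorial Optimization*, Springer-Verlag, Berlin.
11. Hoffman, K.L. (1981), A Method for Globally Minimizing Concave Functions over Convex Sets, *Mathematical Programming* 20, 22–32.
12. Kamenev, G.K. (1992), A Class of Adaptive Algorithms for Approximating Convex Bodies by Polyhedra, *Computational Mathematics and Mathematical Physics* 32, 114–127.
13. Kelley, J.E., Jr. (1960), The Cutting-Plane Method for Solving Convex Programs, *Journal of the SIAM* 8, 703–712.
14. Korman, S. (2004), *On the Use of Randomization in the Online Set Cover Problem*, M.Sc. thesis, Weizmann Institute of Science.
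15. Levin, R. (2026), An $\tilde\Omega(\log n\log m)$ Information-Theoretic Lower Bound for Randomized Online Set Cover, arXiv:2609.20610.
16. Pach, J. and Tardos, G. (2013), Tight Lower Bounds for the Size of Epsilon-Nets, *Journal of the American Mathematical Society* 26, 645–658.
17. Pirani, F.M. (2026), DC Decompositions and Cutting-Plane Approximation: Geometry and Complexity, arXiv:2609.28319.
18. Thieu, T.V., Tam, B.T. and Ban, V.T. (1983), An Outer Approximation Method for Globally Minimizing a Concave Function over a Compact Convex Set, *Acta Mathematica Vietnamica* 8, 21–40.
19. Veinott, A.F., Jr. (1967), The Supporting Hyperplane Method for Unimodal Programming, *Operations Research* 15, 147–152.
20. Yamada, S. and Tanaka, T. (1999), An Outer Approximation Algorithm Guaranteeing Feasibility of Solutions and Approximate Accuracy of Optimality, *Journal of Global Optimization* 14, 267–281.
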